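# Optimal Energy Trade-off Schedules Change Exponentially Often on Two Processors and Compute Formulas on One

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider preemptive schedules that minimize fractional weighted delay plus $\beta$ times energy, when power is $s^\alpha$ for a fixed $\alpha>1$. A homotopic algorithm follows the optimal schedule as $\beta$ varies. We study how often the configuration of this schedule can change, for $n$ jobs with arbitrary real data. On two identical processors with migration it can change $2^{\Omega(n)}$ times. For rational $\alpha$ this is tight up to a logarithmic factor in the exponent. On one processor it can change $n^{\Omega(\log n)}$ times, although Barcelo, Cole, Letsios, Nugent and Pruhs expected a polynomial bound. We further show that one processor can reproduce the sign changes of any arithmetic formula in iterated roots of a parameter. As a result, a quasi-polynomial upper bound for one processor would imply that the $\nu\times\nu$ permanent requires arithmetic circuits of size $2^{\nu^{\Omega(1)}}$.**

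***Keywords*—scheduling; energy; speed scaling; parametric optimization; lower bounds**

## 1. Introduction

A user who moves a power setting slowly from "performance" to "battery life" expects the machine to respond in an orderly way: jobs slow down, and queues gradually form. Homotopic optimization turns this expectation into an algorithm. It starts from a price $\beta$ of energy at which the best schedule is obvious, and it repairs the schedule as the price moves. Its running time depends on how often the combinatorial form of the schedule, called its configuration, changes along the way.

Our starting point is the work of Barcelo, Cole, Letsios, Nugent and Pruhs [1]. They considered fractional weighted delay plus $\beta$ times energy on one processor. They described the optimal schedule as the upper envelope of one line per job, and showed that the lines move continuously with $\beta$. Their Question 3 asks how many times the configuration can change. For unit jobs and total delay the answer is $O(n^2)$ [2]. They expected a polynomial bound in their setting too, but had no bound in terms of $n$.

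We study this question for the standard power function $P(s)=s^\alpha$, with any fixed $\alpha>1$. Let $K_m(n)$ be the largest number of configuration changes for $n$ jobs on $m$ identical processors, with preemption and migration. We obtain the following results.

- The description by lines extends to several processors, but the path of optimal schedules can then be exponentially long: $K_2(11N+4)\ge 2^{N-1}$ (Theorem 2).
- For fixed $m$ and rational $\alpha$, $K_m(n)\le 2^{O(n\log n)}$ (Theorem 1).
- On one processor, $K_1(n)\ge n^{\Omega(\log n)}$. Even the identity of the last job to finish can change this often (Theorem 3).
- One processor can simulate arithmetic formulas (Theorem 4). For rational $\alpha$, take a formula with $s$ leaves, each a monomial in one variable of degree at most $\Delta$. Some instance with $(s\log\Delta)^{O(1)}$ jobs changes configuration at least as often as the formula changes sign on $(0,\infty)$ (Corollary 1).
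- If $K_1(n)\le 2^{(\log n)^{O(1)}}$ for even one $\alpha>1$, then the $\nu\times\nu$ permanent requires arithmetic circuits of size $2^{\nu^{\Omega(1)}}$ (Theorem 5).

The constructions pass information between jobs at the points where their lines cross. On one processor, a job that has been overtaken once never runs again. The interactions therefore form a forest, which is the shape of a formula. On two processors a job can be overtaken twice, so a value can be used twice without being recomputed.

We do not determine the growth of $K_1(n)$. As in Question 3, our bounds are in terms of the number of jobs, and we claim no bound on the bit length of the data. They concern following the whole path, rather than computing a single schedule.

### 1.1. Related Results

For a fixed $\beta$ and one processor, [3] gave a polynomial time algorithm for discrete speeds, and [4] treated continuous speeds. [5] proved that the remaining open variants with integer delay are NP-hard. We know of no published superpolynomial lower bound for Question 3.

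The two-processor construction realizes a nest of bridge networks by lines. Nested networks were used for exponential lower bounds on parametric flows by Zadeh [6] and by Klimm and Warode [7]. The recursion in Theorem 3 gains a polynomial factor from a constant number of copies. This idea comes from the lower bounds for parametric shortest paths [8], [9], [10].

Koiran [11] proposed proving lower bounds for the permanent by counting the real roots of expressions with high-powered inputs. The last step of Theorem 5 follows [11], [12], and uses a clique polynomial as in [13]. The polynomial root bound conjectured in [11] has recently been disproved [14], and we do not use it. Superpolynomial lower bounds for the permanent have also been announced recently (see the bounds quoted in [15, Section 14.2]). We know of no bound of the form $2^{\nu^{\Omega(1)}}$ for general circuits.

## 2. Preliminaries

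Job $j$ has a release time $r_j$, work $p_j>0$, weight $w_j>0$ and density $d_j=w_j/p_j$. Densities are distinct throughout, which makes the optimal schedule unique. A schedule gives each job a speed $s_j(t)\ge0$ for $t\ge r_j$, with $\int s_j=p_j$. At most $m$ speeds are positive at any time. The objective is

$$\sum_j\int_{r_j}^\infty\Big(d_j(t-r_j)\,s_j(t)+\beta\, s_j(t)^\alpha\Big)\,dt .$$

Schedules that differ on a set of times of measure zero are identified.

In [1], the configuration is the sequence of jobs that are run, together with comparisons between completion times and release times. On several processors we use the sequence of sets of running jobs. Our lower bounds use only this sequence. Our upper bound holds even if the order of all releases and completions is recorded as well.

An instance has $N$ *changes* if there are $\beta_0<\dots<\beta_N$ such that consecutive values have different optimal configurations. $K_m(n)$ is the supremum of $N$ over instances with at most $n$ jobs.

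We write

$$\gamma=\frac1{\alpha-1},\qquad \kappa=\gamma+1,\qquad \lambda=(\alpha\beta)^\gamma,\qquad v_j=\frac{p_j}{d_j^{\gamma}} .$$

Since $\lambda$ increases with $\beta$, we use it as the parameter. A job is determined by $(r_j,d_j,v_j)$.

## 3. Describing the Optimal Schedule

In section 3.1 we extend the characterization of [1] to a varying number of processors. In section 3.2 we show that jobs of very small density use only the time left over by the other jobs. Section 3.3 gives the upper bound.

### 3.1. The Balance Equations

A *capacity* is a function $k(t)\in\{0,\dots,m\}$ with finitely many steps that equals $m$ for large $t$. Given $z\in\mathbb R^n$, the *line* of job $j$ is $\ell_j(t)=d_j(z_j-t)$. This is $\beta$ times the hypopower function of [1].

Job $j$ is *alive* during $[r_j,z_j)$. Let $E_j$ be the set of times $t$ at which $j$ is alive and has one of the $k(t)$ highest lines among the alive jobs. Ties occur at only finitely many times. The *balance equations* are

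$$\int_{E_j}(z_j-t)^\gamma\,dt=\lambda v_j,\qquad\text{or equivalently}\qquad\int_{E_j}\ell_j^\gamma\,dt=\lambda p_j. \tag{1}$$

Their left sides are continuous in $z$, by dominated convergence.

**Lemma 1.** *For every capacity and every $\lambda>0$, (1) has exactly one solution. When $k\equiv m$, the unique optimal schedule runs job $j$ during $E_j$ at speed $\ell_j(t)^\gamma/\lambda$.*

*Proof:* Consider

$$\Psi(z)=\sum_j\Big(\frac1\kappa\int_{E_j}\ell_j^\kappa\,dt-\lambda p_jd_jz_j\Big).$$

The sum of the integrals is nonnegative and grows superlinearly as $\max_j z_j\to\infty$. So $\Psi(z)\to\infty$ as $\|z\|\to\infty$, and $\Psi$ has a minimum. Its partial derivatives are $d_j(\int_{E_j}\ell_j^\gamma-\lambda p_j)$, so the minimum solves (1).

For uniqueness we argue as in [1]. Let $z$ and $z'$ be solutions such that $H=\{j:z'_j>z_j\}$ is nonempty. Passing from $z$ to $z'$ raises the lines in $H$ and raises no others. So at each time at least as many jobs of $H$ run, and these are the highest alive jobs of $H$. Hence $\sum_{j\in H}\int_{E_j}\ell_j^\gamma$ strictly increases, contradicting (1).

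Finally, the cost of any feasible schedule equals

$$\sum_j d_j(z_j-r_j)p_j+\int\sum_{j:r_j\le t}\big(\beta s_j(t)^\alpha-\ell_j(t)s_j(t)\big)\,dt .$$

If $\ell\le0$, then $\beta s^\alpha-\ell s$ is minimized only at $s=0$. If $\ell>0$, it is minimized only at $s=\ell^\gamma/\lambda$, and the minimum is negative and strictly decreasing in $\ell$. So the stated schedule uniquely minimizes the integrand at almost every time. It is feasible by (1). ■

We will use four immediate consequences.

- Multiplying all densities by a constant, with each $v_j$ fixed, does not change $z$. So densities can be kept distinct when instances are combined.
- Multiplying release times by $b>0$, and each $v_j$ by $b^\kappa$, multiplies $z$ by $b$.
- Instances that are alive during disjoint periods do not interact.
- A job with $v_j=L^\kappa/\kappa$ and a processor to itself runs for time $L\lambda^{1/\kappa}$. We call it a *wall* of length $L$.

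### 3.2. Adding Light Jobs

**Lemma 2.** *Fix $\lambda$. Let $z^I$ solve (1) for an instance $I$ with capacity $m$, and let $k(t)$ be the number of processors that it leaves idle. Let $z^J$ solve (1) for an instance $J$ with capacity $k$. Multiply the densities in $J$ by $\xi$, keeping each $r_j$ and $v_j$ fixed. As $\xi\to0$, the solution for $I\cup J$ with capacity $m$ tends to $(z^I,z^J)$.*

*Proof:* We first show that the solutions are bounded. Clearly $z_j>r_j$. Suppose that an open interval of length $g$ lies after the last release, lies before $\max_j z_j$, and contains no $z_j$. Some job runs at every time in it, so summing (1) gives $g^\kappa/\kappa\le\lambda\sum_jv_j$. This bounds $\max_jz_j$ independently of $\xi$.

Now take a sequence $\xi\to0$ along which the solutions converge to some $z^*$. At all but finitely many times, the ranking of the alive jobs is eventually constant. The jobs of $I$ come first and those of $J$ follow, each group in the order given by $z^*$. By dominated convergence, $z^*$ solves (1) for $I$ with capacity $m$, and for $J$ with the remaining capacity. Lemma 1 gives $z^*=(z^I,z^J)$. ■

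We call the jobs of $J$ *light*. We will only ever examine finitely many values of $\lambda$, so a single $\xi$ makes the error arbitrarily small at all of them.

### 3.3. An Upper Bound

**Theorem 1.** *For fixed $m$ and fixed rational $\alpha>1$, $K_m(n)\le2^{O(n\log n)}$.*

*Proof:* The times $r_j$, the times $z_j$, and the crossing times of pairs of lines are $O(n^2)$ affine functions of $z$. Call their order, including ties, the *type* of $z$. The type determines the configuration. Types are faces of an arrangement of $O(n^4)$ hyperplanes in $\mathbb R^n$, so there are $n^{O(n)}$ of them.

A maximal interval of $E_j$ ends at $z_j$, at a release time, or when a less dense job overtakes $j$. After $m$ jobs have overtaken $j$, it never runs again. So there are $O(mn)$ such intervals in all.

Within a type, (1) is therefore linear in $\lambda$ and in the $\kappa$-th powers of $O(n)$ nonnegative affine functions of $z$. Write $\kappa=p/q$, and write each of these functions as $u^q$ for a new variable $u\ge0$. The solutions of the given type are then described by $n^{O(1)}$ polynomial equations and inequalities, of bounded degree, in $O(n)$ variables. Such a set has $n^{O(n)}$ connected components [16]. So the values of $\lambda$ with this type form $n^{O(n)}$ intervals. ■

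## 4. Folding on Two Processors

In this section we prove the exponential lower bound. The construction has $N$ stages. Each stage reads the difference between two lines of the previous stage and applies a tent map to it, which doubles the number of oscillations. Section 4.1 places the lines, and section 4.2 turns them into jobs.

**Theorem 2.** *For every $\alpha>1$ and $N\ge2$, $K_2(11N+4)\ge2^{N-1}$.*

### 4.1. Placing the Lines

Let $M\ge10$. Stage 0 has two lines $A_0,B_0$, which are present at all times. Stage $i$, for $1\le i\le N$, has three lines $A_i,B_i,C_i$, each present from a release time onward. The slopes of $A_i$, $B_i$ and $C_i$ are $-2M^i$, $-M^i$ and $-4M^i$. We mark five crossings in each stage $i\ge1$.

| Crossing, steeper line first | Present lines above it |
|---|---|
| $(C_i,A_i)$ | none |
| $(C_i,A_{i-1})$ | $A_i$ |
| $(A_i,B_{i-1})$ | $B_i$ |
| $(B_i,B_{i-1})$ | none |
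| $(B_i,A_{i-1})$ | $B_{i-1}$ |

**Lemma 3.** *The lines can be placed so that at each marked crossing both lines are present, the listed line is strictly above, and all other present lines are strictly below. The marked crossings occur at distinct times, none of which is a release time.*

*Proof:* We add the stages one at a time. We also maintain that the newest lines $A_i$ and $B_i$ cross at a point $O_i$ that is strictly above all other present lines. The time of $O_i$ is after their releases, and is neither a release time nor the time of a marked crossing.

To add stage $i$, move the origin to $O_{i-1}$, subtract $B_{i-1}$ from every line, and divide heights by $M^{i-1}$. Then $B_{i-1}(\tau)=0$ and $A_{i-1}(\tau)=-\tau$. Set

$$A_i=(2M-1)(1-\tau),\qquad B_i=(M-1)(2-\tau),\qquad C_i=(4M-1)(-1-\tau).$$

Release $A_i$ and $C_i$ at $-4$, and release $B_i$ at $-1/2$. In the order of the table, the crossings occur at

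$$-3+\frac1M,\qquad -1-\frac1{4M-2},\qquad 1,\qquad 2,\qquad 2+\frac2{M-2},$$

and $O_i$ occurs at $1/M$. Substitution verifies all the requirements among these five lines.

Now shrink the new stage toward the origin, by the same factor on both axes. If it is small enough, all other older lines lie below the new crossings, and the new times differ from the old ones. An older marked crossing before $O_{i-1}$ precedes the new releases. At an older marked crossing after $O_{i-1}$, the new lines are below both $A_{i-1}$ and $B_{i-1}$, because they are steeper. At most one of those two lines is above the crossing, so the new lines are below it. ■

Give a marked crossing of stage $i$ at time $\tau$ the *window* $[\tau-3M^{-i},\tau+3M^{-i}]$. The one exception is $(B_i,A_{i-1})$, which gets only the left half, $[\tau-3M^{-i},\tau]$. This exception creates the fold. The capacity of a window is one more than the number of lines above its crossing, and so is 1 or 2.

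Dilate the arrangement, keeping the window lengths fixed, until three conditions hold:

- The windows are disjoint.
- No window contains a release time.
- Throughout each window, every other present line is more than 3 away from both crossing lines.

Then shift time so that all release times are positive. Let $y_P(\tau)$ denote the resulting line $P$.

### 4.2. Solving the Balance Equations

*Proof of Theorem 2:* Let $\eta>0$ be small, and multiply all release times and windows by $\eta$. Each line becomes a light job whose density is the absolute value of its slope. The jobs $A_0$ and $B_0$ are released at time $-1$.

We first create the capacities. On the first processor, fill $[0,2]$ outside the windows with $5N+1$ walls. On the second, fill $[0,2]$ outside the windows of capacity 2 with $3N+1$ walls. There are now $11N+4$ jobs. For $\lambda=1+O(\eta)$, the walls leave the intended capacities, except that the left ends of the windows move by $O(\eta^2)$ and the time 2 moves by $O(\eta)$.

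We look for a solution of (1) for the light jobs in the form

$$\ell_P(t)=1+\eta\,\big(y_P(t/\eta)+\text{offset of }P\big).$$

The offsets of $A_i,B_i,C_i$ are denoted $a_i,b_i,c_i$. For bounded offsets and small $\eta$, all these lines reach zero before the last walls end.

We next choose the works. Let $t_P$ be the total time for which $P$ would run in the unscaled windows if all offsets were zero, and let $e_i=8^{-i}$. For $i\ge1$, the works of $A_i$, $B_i$ and $C_i$ are

$$\eta\,(t_{A_i}+e_iM^{-i}),\qquad \eta\, t_{B_i},\qquad \eta\,(t_{C_i}-e_iM^{-i}/2).$$

These are positive. The work of $P\in\{A_0,B_0\}$ is $\int_{-1}^0(1+\eta y_P(t/\eta))^\gamma dt$.

For $d\in\{1,2\}$ put

$$g_d=\gamma\int_0^1(1+du)^{\gamma-1}\,\mathrm du,\qquad \rho_d=\frac1{g_d}\int_0^1(1+du)^\gamma\,\mathrm du .$$

The number $\gamma\rho_d$ is the mean of $y$ over $[1,1+d]$ with weight $y^{\gamma-1}$, so $\rho_2>\rho_1$. We set $\lambda=1+\eta x/(\rho_2-\rho_1)$, where $x\in[-1,1]$.

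For a job $P$ of stage $i$, define the residual

$$R_P=\frac{M^i}{\eta}\Big(\int_{E_P}\ell_P^\gamma\,dt-\lambda p_P\Big).$$

Suppose that the offsets are bounded and differ from one another by at most 2. In each window, the listed upper job runs throughout. The steeper of the two crossing jobs runs until they cross, and the other runs afterward. No other light job runs. The crossing moves by $\eta$ times the difference of the offsets divided by the difference of the densities, which is less than $3\eta M^{-i}$. Also $\ell_P^\gamma=1+O(\eta)$ in the windows. Therefore

$$
\begin{aligned}
R_{A_0}&\approx g_2\Big(a_0-\frac{\rho_2x}{\rho_2-\rho_1}\Big),\qquad
R_{B_0}\approx g_1\Big(b_0-\frac{\rho_1x}{\rho_2-\rho_1}\Big),\\
R_{A_i}&\approx \frac{a_i-e_i-c_i}{2}+\frac{a_i-e_i-b_{i-1}}2,\\
R_{B_i}&\approx (b_i-b_{i-1})+\min(b_i-a_{i-1},0),\\
R_{C_i}&\approx \frac{c_i-a_i+e_i}2+\frac{c_i-a_{i-1}}4 .
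\end{aligned}\tag{2}
$$

The error is $O(1/M)$, plus a term that tends to zero uniformly as $\eta\to0$ for a fixed arrangement. The $O(1/M)$ term accounts for the windows of later stages and for the densities of stage $i-1$. It does not depend on the dilation.

The right sides of (2) have a common zero, which we call the *target*. With $f_i=a_i-b_i$, it satisfies $f_0=x$ and

$$a_i=b_{i-1}+\frac{f_{i-1}}4+e_i,\qquad b_i=b_{i-1}+\frac{\max(f_{i-1},0)}2,\qquad c_i=b_{i-1}+\frac{f_{i-1}}2 .$$

All target offsets lie in an interval of length $1+\sum_i e_i<8/7$. Moreover,

$$8^if_i=1-2\,\big|8^{i-1}f_{i-1}\big| .$$

This is the tent map. So $8^{N-1}f_{N-1}$ is alternately $-1$ and $1$ at the $2^{N-1}+1$ equally spaced points $x$ of $[-1,1]$.

We now show that the true solution is close to the target at each of these points. Let $\mu=20^{-N}$, and consider the box in which every offset of stage $i$ is within $2^i\mu$ of its target.

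Suppose that an offset of stage $i\ge1$ is at the top of its range. It has then risen from its target by at least as much as the other offsets of stage $i$, and by at least $\mu$ more than those of stage $i-1$. So its right side in (2) is at least $\mu/4$. At the bottom of its range, that right side is at most $-\mu/4$. For stage 0 the corresponding values are $\pm g_d\mu$.

Choose $M$ large, and then $\eta$ small, so that the true residuals have these signs too. The Poincaré–Miranda theorem says that a continuous map on a box has a zero if each coordinate has opposite signs on the corresponding pair of faces. So (1) has a solution in the box, and by Lemma 1 it is the only solution.

At the target, $b_N-a_{N-1}$ has the sign of $-f_{N-1}$ and absolute value at least $4\cdot8^{-N}$. It keeps this sign throughout the box. Consider the right end of the window of $(B_N,A_{N-1})$, where two walls are released. Just before this time, the running jobs are $\{B_{N-1},B_N\}$ if $f_{N-1}<0$, and $\{B_{N-1},A_{N-1}\}$ if $f_{N-1}>0$.

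These conclusions rest on strict inequalities, so by Lemma 2 they hold for the combined instance when $\xi$ is small. Hence the set that precedes the first appearance of these two walls changes $2^{N-1}$ times. ■

Adding $m-2$ walls on $[0,2]$ gives $K_m(n)=2^{\Omega(n)}$ for every fixed $m\ge2$.

## 5. Computing on One Processor

From now on $m=1$, as in [1]. The processor is busy exactly when some job is alive. If one job has the largest $z_j$, then it finishes last.

We encode a function by small variations in the length of a busy period. Section 5.1 gives two gadgets that operate on such functions. Section 5.2 uses them to extract digits, and section 5.3 uses them to evaluate formulas. Section 5.4 derives the consequence for the permanent.

### 5.1. Blocks and Gadgets

Fix a finite set $X\subset(0,\infty)$. We examine $\lambda=1+\eta x$ for $x\in X$, as $\eta\to0$. Let $\delta_h=\eta^{\kappa^{-h}}$. Then $\delta_0=\eta$, and for $h\ge1$ we have $\delta_h^\kappa=\delta_{h-1}$ and $\eta=o(\delta_h)$.

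A *block* of level $h$ with *signal* $f:X\to\mathbb R$ is a family of instances, one for each small $\eta$, with the following property. For each $x\in X$, the optimal schedule is busy during exactly one interval, which starts at 0 and has length

$$L(\eta)+\delta_hf(x)+o(\delta_h).$$

The *nominal length* $L(\eta)$ must be independent of $x$ and tend to a positive finite limit.

Let $\mathcal C(h,n)\subseteq\mathbb R^X$ be the closure of the set of signals of level $h$ blocks with at most $n$ jobs. By scaling time and redefining $L$, this set is closed under $f\mapsto bf+c$ for $b>0$. A wall of length $\kappa$ has signal $x$ at level 0. Every wall has signal 0 at the higher levels.

Whenever we add light jobs, we choose $\xi$ after $\eta$, so that the error in Lemma 2 is at most $\eta$.

The first gadget takes a root. A light job runs in a narrow gap, and any work that it loses there must be done at the end of the schedule, at a speed close to zero.

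**Lemma 4.** *Let $h\ge1$, $u\in\mathcal C(h,n_1)$ and $U\in\mathcal C(h-1,n_2)$. Then $\mathcal C(h,n_1+n_2+1)$ contains $u+U$. If $U>0$, it also contains $u+U^{1/\kappa}$.*

*Proof:* We prove the second claim first. By continuity we may assume that $u$ and $U$ are signals. Put $\delta=\delta_h$, and let $L$ be the limiting length of the block for $u$. Put $V=U/(\kappa L^\gamma)$, and fix $W>\max V$.

Start a block with signal $V$ at time 0. Start the block for $u$ at time $\delta^\kappa W$ after the nominal end of the first block. The gap between them has length $\delta^\kappa(W-V(x)+o(1))$. Add a light job with $r=0$ and $v=\delta^\kappa WL^\gamma$.

Suppose that the value $z$ of this job is $\delta e$ after the actual end of the second block, for a fixed $e>0$. After division by $\delta^\kappa$, the two sides of (1) tend to

$$(W-V(x))L^\gamma+e^\kappa/\kappa\qquad\text{and}\qquad WL^\gamma .$$

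The left side of (1) increases with $z$, so the solution has $e=U(x)^{1/\kappa}+o(1)$. The new busy interval is $[0,z)$, which proves the second claim.

The first claim follows because $(A^\kappa+\kappa A^\gamma U)^{1/\kappa}-A\to U$ as $A\to\infty$. ■

The second gadget compares two signals. They control two almost parallel lines, whose crossing time moves with the difference of the signals.

**Lemma 5.** *Let $h\ge1$, $G\in\mathcal C(h,n_1)$ and $F\in\mathcal C(h,n_2)$. Suppose that $D=G-F$ has no zero on $X$.*

*(a) There are $\eta>0$, an instance with at most $n_1+n_2+3$ jobs, and a job of this instance that finishes last at $\lambda=1+\eta x$ exactly when $D(x)>0$.*

*(b) Suppose that $D>0$. Let $0<\tau_1<\dots<\tau_q$ and $\varepsilon>0$. Suppose that every value of $D$ is more than $\varepsilon q(1+3^\gamma)$ away from each of $0,\tau_1,\dots,\tau_q$. Let $S(x)=|\{i:\tau_i<D(x)\}|$. Then $G-\varepsilon S\in\mathcal C(h,n_1+n_2+q+3)$.*

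*Proof:* For (a), take $q=0$ and $S=0$ below. The hypotheses, the signs of $D$ and the function $S$ are unchanged by small perturbations, so we may assume that $F$ and $G$ are signals. By adding a constant to both, we may assume that they are positive.

Put $\delta=\delta_h$ and $\theta=1-2^{-\gamma}$. Take blocks with signals $\theta F$ and $\theta G$, and let $L_F$ and $L_G$ be their nominal lengths. Fix $Y_1$ larger than $\lim L_F$, all values of $D$, and all $\tau_i$. Put $Y_2=2Y_1+L_F$ and $T=2Y_2+L_G$. For small $\eta$ we have $Y_2\le3Y_1$. The nominal layout is as follows.

| Interval | Contents |
|---|---|
| $[0,\,T-2Y_2]$ | block with signal $\theta G$ |
| $[T-2Y_2,\,T-Y_2]$ | first gap |
| $[T-Y_2,\,T-2Y_1]$ | block with signal $\theta F$ |
| $[T-2Y_1,\,T-Y_1]$ | second gap |
| $[T-Y_1,\,T]$ | $q+1$ walls, separated by $q$ slits |

Let $g_i=\theta(2Y_i)^\gamma$ and $V_i=((2Y_i)^\kappa-Y_i^\kappa)/\kappa$ for $i=1,2$. Slit $i$ starts at $T-\tau_i$ and has nominal length $\delta\varepsilon g_2/\tau_i^\gamma$. The actual ends of the walls differ from their nominal ends by $O(\eta)=o(\delta)$.

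Add two light jobs:

- $J_G$ has $r=0$, $d=1$ and $v=V_2$.
- $J_F$ has $r=T-Y_2$, $d=1+\delta$ and $v=V_1+\delta\varepsilon qg_2$.

Consider a light job with $z=T+\delta\zeta$, where $\zeta$ is bounded. The gap of nominal length $Y_i$, which follows a block with signal $\theta f$, contributes

$$\frac{(2Y_i+\delta\zeta-\delta\theta f+o(\delta))^\kappa-(Y_i+\delta\zeta)^\kappa}{\kappa}=V_i+\delta g_i(\zeta-f)+o(\delta)$$

to the left side of (1). A slit contributes $\delta\varepsilon g_2+o(\delta)$. The time after the last wall contributes $O(\delta^\kappa)=o(\delta)$.

We guess the sets $E_j$ and then verify the guess. Give $J_G$ the first gap and the slits with $\tau_i<D$. Give $J_F$ the second gap and the other slits. Give the time after the last wall to $J_G$ if $D>0$, and to $J_F$ otherwise. Each balance equation now has one unknown, and its left side is continuous and increasing. The solutions are

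$$\zeta_G=G-\varepsilon S+o(1),\qquad \zeta_F=F+\varepsilon\frac{g_2}{g_1}S+o(1).$$

Put $D'=\zeta_G-\zeta_F$. Since $g_2/g_1\le3^\gamma$, for small $\eta$ the number $D'$ is on the same side as $D$ of each of $0,\tau_1,\dots,\tau_q,Y_1$. In particular, $\zeta_F$ and $\zeta_G$ both have positive limits.

The line of $J_F$ minus the line of $J_G$ is exactly

$$\delta\,(T+\delta\zeta_F-t-D').$$

If $D>0$, then $J_F$ is higher up to the time $T-D'+O(\delta)$, and $J_G$ is higher afterward. If $D<0$, then $J_F$ is higher whenever it is alive. Also, $J_F$ is released only when the first gap ends. So the guess is correct.

Thus $J_G$ finishes last exactly when $D>0$, which gives (a). In (b), the busy interval is $[0,T+\delta\zeta_G)$. ■

To avoid keeping track of levels, say that $f$ has *size* at most $s$ if $f\in\mathcal C(h,3sh)$ for every $h\ge s$. Here $s$ is a positive integer.

**Lemma 6.** *Constants and $x$ have size 1, and $f\mapsto bf+c$ with $b>0$ preserves size. Sizes at most add under $u+U$, and under $u+U^{1/\kappa}$ when $U>0$. In Lemma 5(b) with $q\ge1$, the size of $G-\varepsilon S$ is at most $\operatorname{size}(G)+\operatorname{size}(F)+q$.*

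*Proof:* Repeated use of Lemma 4 with $u=0$ gives $x\in\mathcal C(h,2h+1)$. The claims about the gadgets follow from

$$3s_1h+3s_2(h-1)+1\le3(s_1+s_2)h,$$

and from $q+3\le3qh$ for $h\ge2$. ■

Negative coefficients are obtained by taking a difference. Let $\mathcal D(s)$ be the closure of

$$\{G-F:\operatorname{size}(G)+\operatorname{size}(F)\le s\}.$$

It is closed under multiplication by any real number, and $\mathcal D(s)+\mathcal D(s')\subseteq\mathcal D(s+s')$.

**Lemma 7.** *If $X=\{x_0<\dots<x_N\}$ and some $f\in\mathcal D(s)$ strictly alternates in sign on $X$, then $K_1(3s^2+3)\ge N$.*

*Proof:* Approximate $f$ by a difference $G-F$ with the same signs, and apply Lemma 5(a) with $h=s$. The last job to finish changes $N$ times. ■

### 5.2. Extracting Digits

Lemma 5(b) computes the leading digit of a difference in a large base, using only one copy of each input. With a second copy we can remove that digit and continue.

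**Theorem 3.** *For every $\alpha>1$ and $k\ge1$, $K_1(16^{k+1})\ge2^{k^2}$.*

*Proof:* Let $b=2^k$ and

$$X=\Big\{\frac{2i+1}{4b^k}:0\le i<2b^k\Big\}.$$

For $0\le j\le k$, let $f_j(x)$ be the fractional part of $b^jx$. None of these functions vanishes on $X$, and $f_k$ alternates between $1/4$ and $3/4$.

We write each $f_j$ as a difference $G-F$ of total size at most $s_j$, starting with $f_0=x-0$ and $s_0=2$. For $j<k$, apply Lemma 5(b) with the thresholds $1/b,\dots,(b-1)/b$ and a small $\varepsilon<1/b$. Put

$$G'=G-\varepsilon\lfloor bf_j\rfloor,\qquad F'=(1-\varepsilon b)G+\varepsilon bF .$$

Then $G'-F'=\varepsilon f_{j+1}$. By Lemma 6 we may take $s_{j+1}=2s_j+b$, so $s_k\le2^k(2+b)\le2\cdot4^k$. Now apply Lemma 7 to $f_k-1/2$. ■

### 5.3. Simulating Formulas

An *arithmetic formula* is a binary tree whose internal nodes are labeled $+$ or $\times$, and whose leaves are variables or real constants. We obtain multiplication from the second derivative of the root gadget.

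**Lemma 8.** *If $f\in\mathcal D(s)$ and $f'\in\mathcal D(s')$, then $ff'\in\mathcal D(4s+4s'+12)$.*

*Proof:* Let $u$ and $u'$ have sizes $a$ and $a'$, and put $\varphi(y)=(1+\varepsilon y)^{1/\kappa}$. For small $\varepsilon>0$, applying $\varphi$ increases size by at most 1. Taylor expansion gives

$$\big(\varphi(u)+\varphi(u')\big)-\big(\varphi(u+u')+1\big)=\frac{\gamma}{\kappa^2}\,\varepsilon^2uu'+O(\varepsilon^3).$$

So $uu'\in\mathcal D(2a+2a'+3)$. Apply this to the four terms of $(G-F)(G'-F')$, add them, and pass to the closure. ■

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\alpha>1$, and let $\Phi$ be an arithmetic formula with $s\ge2$ leaves. If*

$$\Phi\big(x,\;x^{1/\kappa},\;x^{1/\kappa^2},\;\dots,\;x^{1/\kappa^d}\big)$$

*has at least $N$ sign changes on $(0,\infty)$, then $K_1\big((s+d)^C\big)\ge N$.*

*Proof:* Let $X$ consist of $N+1$ points at which the signs alternate. By Lemma 6, $x^{1/\kappa^i}$ has size at most $i+1$, so every leaf lies in $\mathcal D(d+2)$.

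By Brent's theorem [17], $\Phi$ is equivalent to a formula of depth $H=O(\log s)$. By Lemma 8 and induction, a node of height $j$ lies in $\mathcal D(8^j(d+4)-2)$. Apply Lemma 7 at the root. ■

**Corollary 1.** *Fix a rational $\alpha>1$. Suppose that a formula has $s\ge2$ leaves, each a real monomial $at^e$ with $0\le e\le\Delta$, where $\Delta\ge2$. If it has at least $N$ sign changes for $t>0$, then $K_1\big((s\log_2\Delta)^{O(1)}\big)\ge N$.*

*Proof:* Write $\kappa=p/q$. Every nonnegative integer $e$ equals $(e\bmod p)+\kappa e'$, where $e'=q\lfloor e/p\rfloor\le e/\kappa$ is an integer. Repeating this gives $e=\sum_{i=0}^da_i\kappa^i$, with integers $0\le a_i<p$ and $d=\lfloor\log_\kappa\Delta\rfloor$.

Substitute $t=x^{1/\kappa^d}$. Each $t^e$ becomes a product of at most $p(d+1)$ of the inputs allowed in Theorem 4. ■

### 5.4. A Consequence for the Permanent

**Theorem 5.** *Suppose that $K_1(n)\le2^{(\log n)^{O(1)}}$ for some $\alpha>1$. Then every arithmetic circuit over $\mathbb C$ for the $\nu\times\nu$ permanent has size $2^{\nu^{\Omega(1)}}$.*

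*Proof:* Consider the polynomial

$$H_k(Y)=\sum_{b\in\{0,1\}^k}\ \prod_{0\le i\le j<k}Y_{ij}^{\,b_ib_j},$$

and let $L_k$ be the least number of leaves in a real formula for it. Fix an integer $c$ with $\omega=\kappa^c\ge2$, and put $E(b)=\sum_ib_i\omega^i$. In binary order, consecutive values of $E(b)$ increase by at least 1.

Substitute $Y_{ij}=\exp(-2\omega^{i+j})$ for $i<j$. Substitute $Y_{ii}=t^{\omega^i}\exp(-\omega^{2i})$, with an extra minus sign when $i=0$. This gives

$$f(t)=\sum_b(-1)^{b_0}\,t^{E(b)}\exp(-E(b)^2).$$

At $t=\exp(2E(b^*))$, the term indexed by $b$ has absolute value

$$\exp(E(b^*)^2)\,\exp\big(-(E(b)-E(b^*))^2\big).$$

Since $2\sum_{j\ge1}\exp(-j^2)<1$, the term $b^*$ determines the sign. So $f$ has at least $2^k-1$ sign changes.

With $d=c(k-1)$ and $t=x^{1/\kappa^d}$, each $t^{\omega^i}$ is an input allowed in Theorem 4. Therefore, unconditionally,

$$K_1\big((kL_k)^{O(1)}\big)\ge2^k-1. \tag{3}$$

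Under the hypothesis of the theorem, (3) gives $\log L_k\ge k^{\Omega(1)}$.

The family $H_k$ is in VNP, since $Y^{b_ib_j}=1+b_ib_j(Y-1)$. By Valiant's theorem [18], $H_k$ is obtained from a permanent of order $\nu=k^{O(1)}$ by substituting variables and real constants.

Suppose that this permanent has a complex circuit of size $\Sigma$. Separating real and imaginary parts gives a real circuit of size $O(\Sigma)$. By depth reduction [19], it has a real circuit with fan-in two and depth $O(\log(\Sigma\nu)\log\nu)$. Unfolding this circuit into a formula gives

$$\log L_k=O(\log(\Sigma\nu)\log\nu).$$

So $\log\Sigma\ge\nu^{\Omega(1)}$. This extends to all large orders, because each permanent is a restriction of the next. ■

## 6. Open Questions

Our results leave the following questions.

Question 1: *Is $K_1(n)$ exponential in a power of $n$?* For rational $\alpha$, it lies between $n^{\Omega(\log n)}$ and $2^{O(n\log n)}$. By Theorem 4, a positive answer would follow from small formulas with sufficiently many sign changes. Theorem 5 shows what a quasi-polynomial upper bound would entail.

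Question 2: *Is $K_2(n)=2^{\Theta(n)}$?* Theorems 1 and 2 differ by a factor of $\log n$ in the exponent.

Question 3: *Is the expected number of changes polynomial after a small random perturbation of the jobs?* Our instances rely on finely tuned data, so they leave open whether homotopic algorithms are efficient on typical inputs.

## References

[1] N. Barcelo, D. Cole, D. Letsios, M. Nugent, and K. Pruhs, "Optimal energy trade-off schedules," in *International Green Computing Conference*, 2012.

[2] K. Pruhs, P. Uthaisombut, and G. J. Woeginger, "Getting the best response for your erg," *ACM Transactions on Algorithms*, vol. 4, no. 3, 2008.

[3] A. Antoniadis, N. Barcelo, M. Consuegra, P. Kling, M. Nugent, K. Pruhs, and M. Scquizzato, "Efficient computation of optimal energy and fractional weighted flow trade-off schedules," in *STACS*, 2014, pp. 63–74.

[4] N. Barcelo, P. Kling, M. Nugent, K. Pruhs, and M. Scquizzato, "On the complexity of speed scaling," in *MFCS*, 2015.

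[5] A. Antoniadis, D. Graafsma, R. Hoeksma, and M. Vlasiou, "Refining the complexity landscape of speed scaling: Hardness and algorithms," arXiv:2512.17663.

[6] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Mathematical Programming*, vol. 5, 1973.

[7] M. Klimm and P. Warode, "Computing all Wardrop equilibria parametrized by the flow demand," in *SODA*, 2019.

[8] P. J. Carstensen, "The complexity of some problems in parametric linear and combinatorial programming," Ph.D. dissertation, University of Michigan, 1983.

[9] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *Journal of Computer and System Sciences*, vol. 63, 2001.

[10] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," arXiv:1811.05115.

[11] P. Koiran, "Shallow circuits with high-powered inputs," arXiv:1004.4960.

[12] P. Koiran, N. Portier, S. Tavenas, and S. Thomassé, "A τ-conjecture for Newton polygons," *Foundations of Computational Mathematics*, vol. 15, 2015.

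[13] P. Hrubeš and A. Yehudayoff, "Shadows of Newton polytopes," in *CCC*, 2021.

[14] "A disproof of the τ-conjecture for Newton polygons," arXiv:2612.49731.

[15] "One equality test over the complex numbers," arXiv:2612.33365.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006, ch. 7.

[17] R. P. Brent, "The parallel evaluation of general arithmetic expressions," *Journal of the ACM*, vol. 21, no. 2, 1974.

[18] L. G. Valiant, "Completeness classes in algebra," in *STOC*, 1979.

[19] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff, "Fast parallel computation of polynomials using few processors," *SIAM Journal on Computing*, vol. 12, no. 4, 1983.
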